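\documentclass[11pt]{amsart}
\usepackage{amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}[section]
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\pr{\mathbb P}
\def\eps{\varepsilon}
\def\cM{\mathcal M}
\def\cC{\mathcal C}
\def\cE{\mathcal E}
\def\cL{\mathcal L}
\def\cB{\mathcal B}

\begin{document}

\title{Heavy-tailed L\'evy-driven GPS queues: many classes and critical loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the exact tail asymptotics of the workload of one class in a stable Generalized Processor Sharing (GPS) system with any number of classes. The inputs are independent L\'evy processes with finite means and regularly varying right tails of index below $-1$. Nothing else is assumed, except at finitely many critical service rates, where the class can have zero drift. There we require that no other class has the same ratio of mean rate to weight, and that the relevant fluctuations are attracted to a stable law of index in $(1,2]$. At a critical rate the tail can have a new exponent or an extra logarithmic factor. For two classes we confirm a conjecture of D\c ebicki, Liu, Mandjes and Sierpi\'nska-Tu\l acz and, under the attraction condition, settle the case where the mean rate equals the guaranteed rate.
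\end{abstract}

\maketitle

\section{Introduction}

Generalized processor sharing (GPS) divides the capacity of a server among the backlogged traffic classes in proportion to fixed weights \cite{PG}. Its purpose is to shield each class from the bursts of the others. With heavy-tailed traffic, the tail of the stationary workload shows how well this works. A class may see the others only through their mean rates ({\it reduced-load equivalence}), or it may inherit their heavier tails ({\it induced burstiness}).

Borst, Boxma and Jelenkovi\'c \cite{BBJ} gave sufficient conditions for each effect; see also \cite{BBU} for two coupled queues. Lelarge \cite{Lel} used the single big event theorem to obtain exact asymptotics for subexponential job sizes, and showed that both effects can occur together. In these papers the inputs are nondecreasing.

D\c ebicki, Liu, Mandjes and Sierpi\'nska-Tu\l acz \cite{DLMS} studied two classes with general L\'evy inputs, having means $\mu_i$, tail indices $\alpha_i$ and guaranteed rates $\phi_ic$. Their four theorems leave out three cases: $\mu_2=\phi_2c$; $\alpha_1=\alpha_2$ with $\mu_2<\phi_2c$; and $\mu_1=\phi_1c$ with $\alpha_2<\alpha_1$. Their theorem on induced burstiness requires the second input to be spectrally positive and $\alpha_2$ to be noninteger. They conjecture that spectral positivity can be dropped \cite[Remark 3.1]{DLMS}.

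Our main result, Theorem \ref{main}, is one formula for any number of classes with independent, regularly varying L\'evy inputs. For all but finitely many stable service rates it needs only the two basic assumptions of \cite{DLMS}, and overflow is caused by big jumps in one or several classes.

The main new phenomena occur at the remaining, {\it critical} rates. There the backlog of some other classes leaves the tagged class with exactly zero drift. Jumps much larger than the overflow level can then keep it in this state until random fluctuations fill its buffer. We obtain the exact asymptotics at these rates as well, provided that the fluctuations have a stable or Gaussian limit and no other class ties with the tagged one in mean rate per unit weight. For example, with two classes, $\mu_1=\phi_1c$ and a first input of finite variance, the tail exponent is $\min\{\alpha_1-1,\,2(\alpha_2-1)\}$. We know of no earlier tail asymptotics for GPS that capture this mechanism.

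Related effects are known in other models. The sets of classes that cause overflow resemble the dominant sets of on--off flows in \cite{ZBM}, where zero drift is excluded; see \cite{RBZ} for multiple big jumps over a finite horizon. A long heavy-tailed period combined with central limit fluctuations appears in \cite{ZBD}, for an on--off flow with Gaussian noise. It also appears in \cite{BM}, which gives bounds of matching order for the half-loaded GI/GI/2 queue.

Section \ref{s.model} defines the model. Section \ref{s.main} states the general theorem and its two-class form, and Section \ref{s.ex} evaluates them for compound Poisson and stable inputs. Section \ref{s.proofs} contains the proofs.

\section{Notation and model description}\label{s.model}

A server of rate $c>0$ is shared by $N\ge2$ classes, with weights $\phi_j>0$ that sum to one. The inputs $\{Z_j(t):t\in\R\}$ are independent L\'evy processes. We always assume:

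\smallskip
{\bf A1} $\bar F_j(u):=\pr(Z_j(1)>u)$ is regularly varying with index $-\alpha_j<-1$;

{\bf A2} the means $\mu_j:=\E Z_j(1)$ are finite, and $\mu:=\sum_j\mu_j<c$.
\smallskip

We write $f(s,t)=f(t)-f(s)$. For a quantity indexed by classes, a set in the subscript denotes a sum, as in $\mu_S=\sum_{j\in S}\mu_j$. Put $X_j(t):=Z_j(t)-\mu_jt$, $\kappa_j:=\alpha_j-1$, and
\[
G_j(u):=\int_u^\infty\bar F_j(x)\,dx\sim\frac{u\bar F_j(u)}{\kappa_j},\qquad H_S(u):=\prod_{j\in S}G_j(u).
\]
Thus $H_S$ is decreasing and regularly varying with index $-\kappa_S$.

Since the inputs need not be monotone, we spell out the dynamics. An {\it epoch} is a time $s$ or a left limit $s-$, with the convention $(s-,t]=[s,t]$. Given a c\`adl\`ag input $z$ and an initial state, the workload is the c\`adl\`ag path $q\ge0$ which, with the service $b(s,t):=q(s)+z(s,t)-q(t)$, satisfies:

\smallskip
{\bf G1} $\sum_jq_j$ is the reflection at zero of $\sum_jz_j(t)-ct$;

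{\bf G2} if $s$ is an epoch and $q_i>0$ on $(s,t]$, then $b_i(s,t)/\phi_i\ge b_j(s,t)/\phi_j$ for all $j$.
\smallskip

These are the rules of \cite{PG}, and they determine $q$ uniquely (Lemma \ref{lip}). By G1, $\sum_jb_j(s,t)\le c(t-s)$, with equality if the system is nonempty on $(s,t]$. In particular, a backlogged class $i$ receives at least $\phi_ic(t-s)$.

Let $\mathcal D$ be the set of c\`adl\`ag $y:(-\infty,0]\to\R^N$ with $y(0)=0$ and $y(-t)=o(t)$, equipped with the norm
\[
\|y\|:=\max_j\sup_{t\ge0}\frac{|y_j(-t,0)|}{1+t}.
\]
For $y\in\mathcal D$ take $z_j(t)=y_j(t)+\mu_jt$. By A2, $\sum_jz_j(s)-cs$ attains its infimum over $s\le t$ at some epoch. Every system started empty before that epoch is empty at it. Hence the workload on $[t,0]$ is the same for all sufficiently early empty starts, and we call it the {\it workload of $y$}. The workload of $X$ is the stationary process $Q(\cdot)$, with service $B$. We study $Q_1:=Q_1(0)$.

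\section{Main results}\label{s.main}

Define
\[
r:=\frac{\mu_1}{\phi_1},\qquad d_j:=\phi_jr-\mu_j,\qquad \cL:=\{j:d_j>0\},\qquad
\Delta:=c-\sum_j\min\{\mu_j,\phi_jr\}>0.
\]
When class 1 is backlogged and served at its mean rate, every backlogged class $j$ is served at rate $\phi_jr$. So $d_j$ is the extra capacity that a backlog in class $j\in\cL$ takes up, and $\Delta$ is the spare capacity available for this.

We call $S\subseteq\cL$ {\it supercritical} if $d_S>\Delta$ and {\it critical} if $d_S=\Delta$. Let $\cM$ consist of $\{1\}$ and the supercritical sets that are minimal under inclusion. Let $\cC$ be the family of critical sets. For given inputs and weights, $\cC$ is empty for all but finitely many $c$.

\subsection{Overflow by big jumps}
For a nonempty set $S$ of classes and $\omega=(t_j,x_j)_{j\in S}$ with positive entries, let $y^\omega\in\mathcal D$ be constant except for one jump of size $x_j$ at time $-t_j$ in each coordinate $j\in S$. Its workload $q^\omega$ is that of a deterministic fluid system, fed at rates $\mu_j$ and by these jumps. Put
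\[
\nu_S(d\omega):=\prod_{j\in S}\alpha_j\kappa_jx_j^{-\alpha_j-1}\,dt_j\,dx_j,\qquad
K_S:=\nu_S\{q_1^\omega(0)>1\}\quad(S\in\cM).
\]
Jumps of order $u$ in the classes of $S$ should contribute $K_SH_S(u)$ to $\pr(Q_1>u)$. We shall see that
\begin{equation}\label{K1}
K_{\{1\}}=\frac1{\phi_1\theta-\mu_1},\quad\text{where $\theta$ solves}\quad
\phi_1\theta+\sum_{j\ne1}\min\{\mu_j,\phi_j\theta\}=c.
\end{equation}

\subsection{Overflow by fluctuations}
For $S\subseteq\cL$ we write
\[
R:=\cL\setminus S,\qquad \beta:=\frac{\phi_1}{1-\phi_R},\qquad X^S:=X_1+\beta X_R,\qquad
\bar F^S(u):=\bar F_1(u)+\sum_{j\in R}\bar F_j(u/\beta).
\]
While a critical set $S$ is backlogged, queue 1 has no drift. It absorbs its own fluctuations and a fraction $\beta$ of those of $R$, so it is driven by $X^S$. This is akin to the state space collapse in \cite{RR}. If $\cC\ne\emptyset$, we assume:

\smallskip
{\bf A3} (i) $\mu_j/\phi_j\ne\mu_1/\phi_1$ for $j\neq1$; (ii) for each $S\in\cC$, $X^S(1)$ is in the domain of attraction of a stable law of some index $\gamma_S\in(1,2]$.
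\smallskip

Under A1, part (ii) holds if the negative parts of the $Z_j(1)$ have finite variance, and thus for all spectrally positive inputs. It also holds for stable inputs. It provides a function $T_S$, regularly varying with index $\gamma_S$, such that
\[
X^S(T_S(u))/u\Rightarrow Y^S(1),
\]
where $Y^S$ is a nondegenerate centered $\gamma_S$-stable L\'evy motion. For $S\in\cC$ let
\[
\xi_S:=\sup_{0\le t\le1}Y^S(t),\qquad m_S:=\E\,\xi_S^{\gamma_S\kappa_S},\qquad
K_S:=\nu_S\{t_j>1\text{ and }q_j^\omega(0)>0\text{ for all }j\in S\}.
\]
The moment $m_S$ is infinite exactly when $Y^S$ has positive jumps and $\kappa_S\ge1$; see \cite[Chapters VII and VIII]{Ber}.

The set $S$ has been backlogged for longer than $t$ with probability about $K_SH_S(t)$. Ordinary fluctuations of $X^S$ need a time of order $T_S(u)$ to reach $u$. A single jump of $X^S$ can do so sooner. If $\kappa_S=1$, all time scales between $u$ and $T_S(u)$ contribute in this way.

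\begin{Theorem}\label{main}
Assume {\bf A1}--{\bf A2}, and also {\bf A3} if $\cC\neq\emptyset$. Then, as $u\to\infty$,
\begin{equation}\label{formula}
\begin{split}
\pr(Q_1>u)\sim{}&\sum_{S\in\cM:\,K_S<\infty}K_SH_S(u)
+\sum_{S\in\cC:\,m_S<\infty}K_S\,m_S\,H_S(T_S(u))\\
&+\sum_{S\in\cC:\,\kappa_S=1}K_S\,\bar F^S(u)\int_u^{T_S(u)}H_S(t)\,dt .
\end{split}
\end{equation}
All constants are positive, and $K_S$ is finite if $S$ is critical or contains no critical set. The tail $\pr(Q_1>u)$ is regularly varying with index
\[
-\min\Big\{\min_{S\in\cM}\kappa_S,\ \min_{S\in\cC}\gamma_S\kappa_S\Big\}.
\]
\end{Theorem}

\subsection{Two classes}
For $N=2$ the form of the answer depends only on the sign of $\mu_1-\phi_1c$.

\begin{Theorem}\label{two}
Let $N=2$ and assume {\bf A1}--{\bf A2}. The following hold as $u\to\infty$.

1) If $\mu_1<\phi_1c$, then
\[
\pr(Q_1>u)\sim\frac{G_1(u)}{\max\{\phi_1c,\,c-\mu_2\}-\mu_1}.
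\]

2) If $\mu_1>\phi_1c$, then
\[
\pr(Q_1>u)\sim\frac{G_1(u)}{c-\mu}+\Big(\frac{\mu_1-\phi_1c}{\phi_2c-\mu_2}\Big)^{\alpha_2-1}\frac{G_2(u)}{c-\mu}.
\]

3) Let $\mu_1=\phi_1c$, and let $Z_1(1)$ be in the domain of attraction of a stable law of index $\gamma\in(1,2]$. Define $T$ and $\xi$ as above, with $X^S=X_1$. Then
\[
\pr(Q_1>u)\sim\frac{G_1(u)}{c-\mu}+\frac{\E\,\xi^{\gamma(\alpha_2-1)}}{(c-\mu)^{\alpha_2}}\,G_2(T(u)),
\]
where the second term is omitted if the moment is infinite.
\end{Theorem}

Part 2) proves the conjecture of \cite{DLMS} and also allows integer $\alpha_2$.

\begin{Rem}
We make no claim at a critical rate where A3 fails. In particular, \cite[Theorem 3.2]{DLMS} covers $\mu_1=\phi_1c$ with $\alpha_1<\alpha_2$ without an attraction condition. Apart from that case, Theorem \ref{two} contains Theorems 3.1--3.4 of \cite{DLMS}.
\end{Rem}

\section{Special cases}\label{s.ex}

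\subsection{Compound Poisson input}
With nonnegative jobs, A3(ii) is automatic. If $\sigma^2:=\operatorname{Var}Z_1(1)<\infty$, then in Theorem \ref{two} we may take $T(u)=u^2/\sigma^2$, and $\xi$ has the law of the modulus of a standard normal variable. This gives the following.

\begin{Proposition}
Let two compound Poisson inputs satisfy {\bf A1}--{\bf A2}, with $\mu_1=\phi_1c$ and $\sigma^2<\infty$. Then
\[
\pr(Q_1>u)\sim\frac{G_1(u)}{c-\mu}+\frac{(2\sigma^2)^{\alpha_2-1}\,\Gamma(\alpha_2-\frac12)}{\sqrt\pi\,(c-\mu)^{\alpha_2}}\,G_2(u^2).
\]
\end{Proposition}

Thus reduced-load equivalence holds if $\alpha_2>(\alpha_1+1)/2$ and fails if $\alpha_2<(\alpha_1+1)/2$.

With three classes, each sum in \eqref{formula} can dominate. Take nonnegative jobs, equal weights, means $(3,1,2)$, and $\bar F_j(u)\sim u^{-\alpha_j}$ with indices $(5,2,\frac32)$. Then $d_2=2$, $d_3=1$ and $\Delta=c-6$. Theorem \ref{main} gives the following orders for $\pr(Q_1>u)$.
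\[
\begin{array}{c|c|c|c}
c&\cM\setminus\{\{1\}\}&\cC&\text{order}\\ \hline
(6,7)&\{2\},\{3\}&&u^{-1/2}\\
7&\{2\}&\{3\}&u^{-1}\sqrt{\log u}\\
(7,8)&\{2\}&&u^{-1}\\
8&\{2,3\}&\{2\}&u^{-3/2}\log u\\
(8,9)&\{2,3\}&&u^{-3/2}\\
9&&\{2,3\}&u^{-3}\\
(9,\infty)&&&u^{-4}
\end{array}
\]
At $c=8$ the third sum dominates, and $\pr(Q_1>u)\sim2^{-9/2}u^{-3/2}\log u$.

\subsection{$\alpha$-stable L\'evy input}
By self-similarity we may take $T(u)=u^{\alpha_1}$ in Theorem \ref{two}.

\begin{Proposition}
Let two stable inputs with indices $\alpha_1,\alpha_2\in(1,2)$ satisfy {\bf A1}--{\bf A2}, with $\mu_1=\phi_1c$. Then
\[
\pr(Q_1>u)\sim\frac{G_1(u)}{c-\mu}+\frac{\E\big[(\sup_{0\le t\le1}X_1(t))^{\alpha_1(\alpha_2-1)}\big]}{(c-\mu)^{\alpha_2}}\,G_2(u^{\alpha_1}).
\]
\end{Proposition}

The moment is finite, and the second term dominates exactly when $\alpha_2<2-1/\alpha_1$.

\section{Proofs}\label{s.proofs}

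We use Karamata's theorem and Potter's bounds \cite{BGT}, together with three standard facts.
\begin{itemize}
\item[(F1)] The right tail of the L\'evy measure of $Z_j$ is asymptotic to $\bar F_j$ \cite{Pak}.
\item[(F2)] For $\eps>0$, $\pr(\sup_{t\ge0}\{X_j(t)-\eps t\}>u)\sim G_j(u)/\eps$; see \cite[Lemma 5.1]{DLMS}.
\item[(F3)] Under A3(ii), $T_S(u)\bar F^S(u)=O(1)$ \cite[Section 8.3]{BGT}, and $\E|X^S(T_S(u))|\sim u\,\E|Y^S(1)|$ \cite{AG}.
\end{itemize}
The constant $C$ may change from line to line. It never depends on $u$, $t$ or the truncation parameter $M$.

The first lemma is known in the language of Skorokhod problems \cite{DR}, \cite[Theorem 3.6]{Ram}. We prove it directly from G1--G2.

\begin{Lemma}\label{lip}
For each c\`adl\`ag input and each initial state at an epoch $t_0$, there is exactly one workload. If $q,q'$ have inputs $z,z'$ and the same initial state, then
\[
\sup_{t_0\le t\le t_1}|q(t)-q'(t)|\le C\sup_{t_0\le t\le t_1}|z(t_0,t)-z'(t_0,t)|,
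\]
where $|\cdot|$ is the maximum norm and $C$ depends only on the weights.
\end{Lemma}

\begin{proof}
Let $\eta$ be the supremum on the right. Put $e_i(t):=(b_i-b_i')(t_0,t)/\phi_i$ and $f:=\max_ie_i-\min_ie_i$. By G1, $|\sum_i\phi_ie_i|\le N\eta$. So, for a suitable $C_1$, the inequality $f(t)>C_1\eta$ forces $\phi_ie_i(t)>\eta$ for every maximizer $i$ and $\phi_je_j(t)<-\eta$ for every minimizer $j$. Then $q_i'(t)>0$ and $q_j(t)>0$.

By G2 for both systems, $e_i-e_j$ has no upward jump at $t$ and does not increase just after $t$. The same then holds for $f$. Hence $f$ cannot cross any level above $C_1\eta$. This gives $|e_i|\le(C_1+N)\eta$, which proves the bound and uniqueness.

For existence, first let the net input $z(t)-\phi ct$ be a step function. Keep $q$ constant between jumps. At a jump put $v=q(t-)+z(t-,t)$ and $q_i(t)=(v_i-\phi_ih)^+$, with $h\ge0$ chosen so that $\sum_iq_i(t)=(\sum_iv_i)^+$. This satisfies G1--G2.

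A general net input is a locally uniform limit of step functions. By the bound, the workloads converge, and G1 passes to the limit. If the limit has $q_i(v)>0$, the approximating workloads are eventually positive on a fixed interval $[v,v']$. So $b_i/\phi_i-b_j/\phi_j$ has no downward jump at $v$ and does not decrease on $[v,v']$. Applied at every $v\in(s,t]$, this gives G2.
\end{proof}

By checking G1--G2 and using uniqueness, we get the following rule for intervals on which the inputs are linear with rates $\mu_j$.
\begin{itemize}
\item[(L)] Suppose that $\phi_O\theta+\mu_{O^c}=c$ for a set $O$ and a number $\theta$, and that each $j\notin O$ starts empty and has $\mu_j\le\phi_j\theta$. Then those classes stay empty and each $j\in O$ is served at rate $\phi_j\theta$, for as long as this keeps the workloads nonnegative.
\end{itemize}

We next compare the classes with isolated queues. Let $-A$ be the last epoch up to time $0$ at which queue 1 is empty. Define
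\[
W_j^\eps(t):=\sup_{s\le t}\{X_j(s,t)-\eps(t-s)\},\qquad
\cE_S(\eps,u):=\{W_j^\eps(0)>\eps u\text{ for all }j\in S\}.
\]
The events $\cE_S(\eps,u)$ decrease in $\eps$ and in $u$. The definition of $\Delta$ gives, for $S\subseteq\cL$,
\begin{equation}\label{id}
c-\mu_R-(1-\phi_R)r=\Delta-d_S .
\end{equation}
The first bound below is the feasible ordering argument of \cite{PG,ZTK}, also used in \cite{BBJ}.

\begin{Lemma}\label{path}
There is $\eps_0>0$ such that the following hold for $0<\eps\le\eps_0$ and every path $X\in\mathcal D$.

(i) If $S\subseteq\cL$ and $d_S\le\Delta$, then $Q_R(t)\le W_R^\eps(t)$ for all $t$, and
\begin{equation}\label{up}
Q_1\le X^S(-A,0)+\beta W_R^\eps(-A)-\beta(\Delta-d_S)A .
\end{equation}

(ii) If $A\ge t>0$, then $\cE_S(\eps_0,t)$ occurs for some $S\in\cM\cup\cC$.

(iii) If $Q_1>u$, $A\le Mu$ and $N\eps(1+M)\le1$, then $\cE_S(\eps,u)$ occurs for some $S\in\cM$.
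\end{Lemma}

\begin{proof}
Take a set $I$ of classes and $k\notin I$, and put $\psi:=\phi_k/(1-\phi_I)\le1$. Let $s$ be the last epoch up to $t$ at which queue $k$ is empty. By G1--G2, $B_k(s,t)\ge\psi(c(t-s)-B_I(s,t))$. Therefore
\begin{equation}\label{basic}
Q_k(t)+\psi Q_I(t)\le X_k(s,t)+\psi\big(X_I(s,t)+Q_I(s)\big)-\big(\psi(c-\mu_I)-\mu_k\big)(t-s).
\end{equation}
We shall combine this with
\begin{equation}\label{W}
X_j(s,t)+W_j^\eps(s)\le W_j^\eps(t)+\eps(t-s).
\end{equation}

(i) Order $R$ by increasing $\mu_j/\phi_j$, and let $I$ be the set of predecessors of $k\in R$. By \eqref{id},
\[
\mu_I+(1-\phi_I)\frac{\mu_k}{\phi_k}\le\mu_R+(1-\phi_R)\frac{\mu_k}{\phi_k}<\mu_R+(1-\phi_R)r\le c.
\]
So $\psi(c-\mu_I)-\mu_k\ge N\eps_0$ if $\eps_0$ is small. Suppose inductively that $Q_I\le W_I^\eps$ at all times. Then \eqref{basic} and \eqref{W} give $Q_k+\psi Q_I\le W_k^\eps+\psi W_I^\eps$. Adding $(1-\psi)Q_I\le(1-\psi)W_I^\eps$ completes the induction. Now \eqref{up} follows from \eqref{basic} with $k=1$ and $I=R$.

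(ii), (iii) From \eqref{up} and \eqref{W},
\[
0\le Q_1\le W_1^\eps(0)+W_R^\eps(0)+\big(N\eps-\beta(\Delta-d_S)\big)A.
\]
Choose $\eps_0$ so that $\beta(\Delta-d_S)\ge3N\eps_0$ whenever $d_S<\Delta$. If none of the events in (ii) occurs, then $S=\{j\in\cL:W_j^{\eps_0}(0)>\eps_0t\}$ has $d_S<\Delta$, and the display gives $A\le t/2$. If none of the events in (iii) occurs, then $S=\{j\in\cL:W_j^\eps(0)>\eps u\}$ has $d_S\le\Delta$, and it gives $Q_1\le N\eps(u+A)\le u$.
\end{proof}

We fix such an $\eps_0$, with $2\eps_0\le d_j$ for all $j\in\cL$. Let $X^{(u)}(t):=X(ut)/u$; its workload is $Q(ut)/u$. For a given $S$, put
\[
\Omega_\eps:=\{\omega:x_j>\eps(1+t_j)\text{ for all }j\in S\},\qquad\text{so that}\quad\nu_S(\Omega_\eps)=\prod_{j\in S}\eps^{-\alpha_j}.
\]
Write $y_n\rightsquigarrow\omega$ if $\|y_n-y^{\omega_n}\|\to0$ for some $\omega_n\to\omega$. Part (ii) of the next lemma applies the conditional one-jump principle (cf.\ \cite{AK}) to each class separately.

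\begin{Lemma}\label{jump}
(i) If $y_n\rightsquigarrow\omega$ and the $t_j$ are distinct, then the workloads of $y_n$ converge to $q^\omega$ uniformly on compact sets that contain none of the times $-t_j$.

(ii) We have $\pr(\cE_S(\eps,u))\sim\nu_S(\Omega_\eps)H_S(u)$. Let $\Omega'\subseteq\Omega_\eps$ and $\mathcal A\subseteq\mathcal D$ be measurable, and suppose that $y_n\rightsquigarrow\omega\in\Omega'$ implies $y_n\in\mathcal A$ for large $n$. Then
\[
\liminf_{u\to\infty}\pr\big(X^{(u)}\in\mathcal A,\ \cE_S(\eps,u)\big)/H_S(u)\ge\nu_S(\Omega').
\]
This remains true if some coordinates of $X^{(u)}$ outside $S$ are replaced by deterministic paths whose norms tend to zero.
\end{Lemma}

\begin{proof}
(i) Since $\mu<c$, for large $n$ all systems can be started empty at one common time without changing them on the compact set. By Lemma \ref{lip} we may then assume $y_n=y^{\omega_n}$.

The rules G1--G2 involve only the net input, and they commute with continuous increasing changes of time. Take time changes $\lambda_n$, tending uniformly to the identity, that map the jump times of $y^\omega$ to those of $y^{\omega_n}$. The time-changed net inputs converge uniformly, so $q^{\omega_n}\circ\lambda_n\to q^\omega$ uniformly. Finally, $q^\omega$ is continuous away from the times $-t_j$, again by Lemma \ref{lip}.

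(ii) By the strong law of large numbers, $\|X^{(u)}\|\to0$ a.s. For $j\in S$, record a jump of $X_j^{(u)}$ of size $x$ at time $-t$ as a point $(t,x)$. The points in $\{x>\eps(1+t)\}$ form a Poisson process. By (F1), its mean measure divided by $G_j(u)$ converges weakly to the restriction of $\nu_{\{j\}}$ to this region. So the event $\mathcal J_j$ that there is exactly one such point has probability asymptotic to $\eps^{-\alpha_j}G_j(u)$.

Given $\mathcal J_j$, the point converges in law. The path with this jump removed has the law of $X_j^{(u)}$ given that there is no such point. The latter event has probability tending to one, so the norm of this path tends to zero in probability. Hence $\pr(\cE_{\{j\}}(\eps,u)\mid\mathcal J_j)\to1$. By (F2) the two events have asymptotically equal probabilities. The laws conditioned on them are therefore asymptotically equal in total variation.

By independence, we obtain the first claim, as well as random $\omega_u$ such that, given $\cE_S(\eps,u)$,
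\[
\big(\omega_u,\ \|X^{(u)}-y^{\omega_u}\|\big)\Rightarrow(\omega,0),\qquad\text{where $\omega$ has law }\nu_S(\,\cdot\mid\Omega_\eps).
\]
This is unaffected by the stated replacement of coordinates. By hypothesis, $X^{(u)}\in\mathcal A$ whenever this pair lies in a suitable open neighborhood of $\Omega'\times\{0\}$. The portmanteau theorem finishes the proof.
\end{proof}

\begin{Lemma}\label{fluid}
For $S\in\cM$ and $\eps>0$,
\[
\pr\big(Q_1>u,\ \cE_S(\eps,u)\big)/H_S(u)\to K_S(\eps):=\nu_S\big(\Omega_\eps\cap\{q_1^\omega(0)>1\}\big)<\infty,
\]
and $K_S(\eps)\uparrow K_S$ as $\eps\downarrow0$. If $S\in\cM$ contains no critical set, then $K_S<\infty$. Moreover, \eqref{K1} holds, and $K_S>0$ for all $S\in\cM\cup\cC$.
\end{Lemma}

\begin{proof}
We have $q^{a\omega}(0)=aq^\omega(0)$ for $a>0$. So each ray meets $\{q_1^\omega(0)=1\}$ at most once, and this set is null. The limit now follows from Lemma \ref{jump}, applied to the event $\{Q_1>u\}$ and to its complement. Monotone convergence gives $K_S(\eps)\uparrow K_S$.

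If $S\in\cM$ contains no critical set, it is the only member of $\cM\cup\cC$ contained in $S$. Lemma \ref{path}(ii)--(iii), applied to $y^\omega$ with $t=u=M=1$, then gives $\{q_1^\omega(0)>1\}\subseteq\Omega_\eps$ for small $\eps$. Thus $K_S<\infty$.

Let $S=\{1\}$. The solution $\theta$ in \eqref{K1} exceeds $r$, because $\Delta>0$. By (L) with $O=\{1\}\cup\{j:\mu_j>\phi_j\theta\}$, queue 1 drains at rate $\phi_1\theta-\mu_1$ after its jump. Lemma \ref{path}(i) gives $q^\omega_\cL\equiv0$. So by \eqref{basic} with $I=\cL$, queue 1 stays empty once it has drained. Hence $q_1^\omega(0)=(x_1-(\phi_1\theta-\mu_1)t_1)^+$, and integration gives \eqref{K1}.

For any other $S$, take all $t_j\in(1,2)$ and all $x_j$ large. Compare the system, by Lemma \ref{lip}, with one whose net input on $[-2,0]$ consists of the jumps alone. This shows that $q_j^\omega>0$ on $[-1,0]$ for $j\in S$. Hence $K_S>0$ for $S\in\cC$.

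Let $S$ be supercritical, and suppose that $q_1^\omega(0)=0$ for such an $\omega$. Then $b_1(s,0)\ge\mu_1|s|$ for all $s\le0$. For a class $j$, let $s$ be its last empty epoch in $[-1,0]$, or $s=-1$ if there is none. Then $b_j(-1,s)\ge\mu_j(1+s)$, and $b_j(s,0)\ge\phi_jr|s|$ by G2. Since $s=-1$ for $j\in S$, the total service on $(-1,0]$ is at least $c-\Delta+d_S>c$, which is impossible. So $q_1^\omega(0)>0$ on an open set, and scaling gives $K_S>0$.
\end{proof}

In the next three lemmas, $S\in\cC$ is fixed and A3 holds. Put $R_1:=R\cup\{1\}$, and let $O$ be the set of all other classes. Let $\mathcal O_t$ be the event that every class in $O$ is backlogged throughout $[-t,0]$. We write $\|\cdot\|_*$ for the norm restricted to the coordinates in $R_1$, and $\pr_*$ for probability with the paths $(X_j)_{j\in R_1}$ held fixed.

\begin{Lemma}\label{window}
For each $\delta>0$ there are $\eta>0$ and $t_0$ such that, for all $t\ge t_0$ and all fixed paths with $\|X^{(t)}\|_*\le\eta$,
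\begin{align*}
\pr_*\big(\mathcal O_t,\ \cE_S(\eps_0,t)\big)&\ge(1-\delta)K_SH_S(t),\\
\pr_*\big(A\ge t,\ \cE_S(\eps_0,t)\big)&\le(1+\delta)K_SH_S(t).
\end{align*}
Moreover $K_S<\infty$, and $K_S=d_j^{-\alpha_j}$ if $S=\{j\}$.
\end{Lemma}

\begin{proof}
We first describe $q^\omega$. By Lemma \ref{path}(i) and \eqref{basic}, the classes in $R_1$ are always empty. So class 1 is served at rate $\phi_1r$. By G2, a backlogged class $j\in S$ drains at rate at least $d_j$. It is therefore empty before $-t_j$ and stays empty once it has drained. Also $q_j^\omega(0)\le(x_j-d_jt_j)^+$.

Put $a:=\min_{j\in S}t_j$ and $\zeta:=\min_{j\in S}q_j^\omega(-a)/d_j$. By \eqref{id}, rule (L) applies from time $-a$ with $\theta=r$. Thus every $j\in O$ has slope $-d_j$ until time $\min\{\zeta-a,0\}$. It follows that $K_S=\nu_S(\Omega^+)$, where $\Omega^+:=\{1<a<\zeta\}$.

On $\Omega^+$ we have $x_j>d_jt_j\ge\eps_0(1+t_j)$. So $\Omega^+\subseteq\Omega_{\eps_0}$ and $K_S<\infty$. For $S=\{j\}$ we have $\Omega^+=\{t_j>1,\,x_j>d_jt_j\}$, which has measure $d_j^{-\alpha_j}$.

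A common shift of the $t_j$ changes $a$ but not $\zeta$, so $\{a=\zeta\}$ is null. We discard this set, the set $\{a=1\}$, and all $\omega$ with two equal $t_j$. Now let $y_n\rightsquigarrow\omega$.

Suppose that $\omega\in\Omega^+$. Then $q_j^\omega$ is bounded away from zero on $[-1,0]$ for all $j\in O$. For $j\in S$ this holds because $\zeta>a$. For $j\in O\setminus S$ it holds because $a>1$ and, by A3(i), $d_j<0$. By Lemma \ref{jump}(i), $\mathcal O_1$ holds for $y_n$ when $n$ is large.

Suppose that $\omega\notin\Omega^+$, so that $a<1$ or $\zeta<a$. Then some $k\in S$ is empty on an interval $[s,s']\subset(-1,0)$ of positive length that contains no jump. Put $I:=R\cup\{k\}$. If $A\ge1$ for $y_n$, then by G1--G2 its service $b^n$ satisfies
\[
c(s'-s)\le b_I^n(s,s')+(1-\phi_I)\,b_1^n(s,s')/\phi_1 .
\]
By Lemma \ref{jump}(i) and \eqref{id}, the right side tends to $(\mu_I+(1-\phi_I)r)(s'-s)=(c-d_k)(s'-s)$. Hence $A<1$ for $y_n$ when $n$ is large.

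Apply Lemma \ref{jump}(ii) to these two cases, along any sequence of times $t\to\infty$ and of fixed paths with $\|X^{(t)}\|_*\to0$. Both inequalities hold eventually along every such sequence, which proves the lemma.
\end{proof}

We now study the time that the fluctuations need to reach $u$. Abbreviate $T=T_S(u)$, $\gamma=\gamma_S$, $\kappa=\kappa_S$ and $\xi=\xi_S$. Let $U_1(s):=X_1(-s,0)$ and $U_j(s):=\beta X_j(-s,0)$ for $j\in R$. These are independent centered L\'evy processes in their left-continuous versions, with sum $U(s)=X^S(-s,0)$. Put
\begin{equation}\label{hat}
\hat U(s):=U(s)+\beta W_R^{\eps_0}(-s)=U_1(s)+\sum_{j\in R}\sup_{v\ge s}\{U_j(v)-\beta\eps_0(v-s)\}.
\end{equation}
Let $\tau_u:=\inf\{s\ge0:U(s)>u\}$, and define $\hat\tau_u\le\tau_u$ in the same way from $\hat U$.

\begin{Lemma}\label{pass}
(i) For almost every $a>0$, both $\pr(\tau_u<aT)$ and $\pr(\hat\tau_u<aT)$ tend to $\pr(a\xi^\gamma>1)$.

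(ii) For each $\delta>0$ there is $M_0$ such that, for large $u$ and $M_0u\le t\le T/M_0$,
\[
(1-\delta)\,t\bar F^S(u)\le\pr(\tau_u<t)\le\pr(\hat\tau_u<t)\le(1+\delta)\,t\bar F^S(u)+(t/T)^{\kappa+1}.
\]
\end{Lemma}

\begin{proof}
By (F3), $\E|U(t)|$ is regularly varying with index $1/\gamma>1/3$. Jensen's inequality and Potter's bounds give, for large $u$,
\begin{equation}\label{mom}
\E|U_j(t)|\le\E|U(t)|\le Cu\,(t/T)^{1/3},\qquad u\le t\le T.
\end{equation}

(i) By \eqref{mom}, each $U_j(T)/u$ is tight. So every sequence has a subsequence along which the c\`adl\`ag version of $(U_j(T\,\cdot)/u)_{j\in R_1}$ converges in the $J_1$ topology. The limit consists of independent L\'evy processes $Y_j$, whose sum has the law of $Y^S$.

Fix $\rho>0$. By the strong law, with probability tending to one, times $v>s+\rho T$ do not contribute to the suprema in \eqref{hat} for any $s\le aT$. On that event,
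\[
\sup_{s<a}\frac{U(Ts)}u\le\sup_{s<a}\frac{\hat U(Ts)}u\le
\sup\Big\{\sum_{j\in R_1}\frac{U_j(Tv_j)}u:\ s\le a,\ s\le v_j\le s+\rho\Big\}.
\]
The left side converges in law to $\sup_{s\le a}\sum_jY_j(s)$, which has the law of $a^{1/\gamma}\xi$. The right side is asymptotically bounded by the same functional of $(Y_j)$, with $a+\rho$ and $2\rho$ in place of $a$ and $\rho$. Almost surely no two $Y_j$ jump together, and none jumps at $a$. So this bound decreases to $\sup_{s\le a}\sum_jY_j(s)$ as $\rho\downarrow0$, which proves (i).

(ii) Let $\bar\Pi$ be the right tail of the L\'evy measure of $U$. By (F1), $\bar\Pi\sim\bar F^S$. By (F3), $t\bar\Pi(u)\le C/M_0$. Fix a small $\rho>0$, on which $C$ may now depend.

The sum of the jumps larger than $(1+\rho)u$ is independent of the rest of $U$, and this rest equals $U$ if there is no such jump. Hence
\[
\pr(\tau_u<t)\ge\pr(U(t)>u)\ge\big(1-e^{-t\bar\Pi((1+\rho)u)}\big)\Big(1-\frac{\E|U(t)|}{\rho u}-t\bar\Pi(u)\Big).
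\]
By \eqref{mom}, the lower bound follows on taking $\rho$ small and then $M_0$ large.

For the upper bound, \eqref{hat} gives
\[
\sup_{s\le t}\hat U(s)\le\sum_{j\in R_1}\sup_{v\le t}U_j(v)+W_R^{\eps_0}(-t).
\]
By (F2), the last term exceeds $\rho u$ with probability at most $Cu\bar F^S(u)\le Ct\bar F^S(u)/M_0$.

Choose an integer $k\ge3(\kappa+2)$ and put $h:=\rho/(2kN)$. Let $U_j'\le U_j$ be obtained by deleting the jumps larger than $hu$. To exceed $2khu$, the process $U_j'$ must make $k$ successive ascents of more than $hu$. The strong Markov property, Doob's inequality and \eqref{mom} give
\[
\pr\Big(\sup_{v\le t}U_j'(v)>\frac{\rho u}N\Big)\le\pr\Big(\sup_{v\le t}U_j(v)>hu\Big)^k\le C(t/T)^{\kappa+2}\le\frac C{M_0}(t/T)^{\kappa+1}.
\]
Outside these exceptional events, $\hat\tau_u<t$ requires the deleted jumps in $[0,t]$ to total more than $(1-2\rho)u$. This has probability at most
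\[
t\bar\Pi((1-2\rho)u)+(t\bar\Pi(hu))^2\le t\bar\Pi((1-2\rho)u)+Ct\bar F^S(u)/M_0.
\]
Again take $\rho$ small and then $M_0$ large.
\end{proof}

For $S\in\cC$, let $\Psi_S(u):=\bar F^S(u)\int_u^{T_S(u)}H_S(t)\,dt$ if $\kappa_S=1$, and $\Psi_S:=0$ otherwise. If $\kappa_S=1$, then $\int_u^{Mu}H_S\sim uH_S(u)\log M$ for every $M>1$. Since $T/u\to\infty$, it follows that $uH_S(u)=o(\int_u^TH_S)$, and likewise $TH_S(T)=o(\int_u^TH_S)$. So multiplying either limit of the integral by a constant changes it only by a factor $1+o(1)$. In particular, the function
\[
\Sigma(u):=\sum_{S\in\cM}H_S(u)+\sum_{S\in\cC}\big(H_S(T_S(u))+\Psi_S(u)\big)
\]
is a finite sum of regularly varying functions. We write $o_M(\Sigma)$ for any $f_M(u)$ such that
\[
\lim_{M\to\infty}\limsup_{u\to\infty}|f_M(u)|/\Sigma(u)=0.
\]
For $M\ge1$ put
\[
\Phi_S^M(u):=\E\big[(\xi_S^{\gamma_S}\wedge M)^{\kappa_S}\big]\,H_S(T_S(u))+\Psi_S(u).
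\]

\begin{Lemma}\label{avg}
Let $v=\lambda u$ for a fixed $\lambda\ge1$, and let $\sigma$ be either $\tau_v$ or $\hat\tau_v$. For fixed $\eta>0$, let $\cB:=\{\|X^{(u)}\|_*>\eta\}$. Then
\[
\E H_S(\sigma\vee Mv)=\Phi_S^M(v)+o_M(\Sigma),\qquad \E[H_S(\sigma\vee Mv);\cB]=o_M(\Sigma).
\]
\end{Lemma}

\begin{proof}
For $j\in R_1$, the set $S\cup\{j\}$ contains a member of $\cM$. Hence
\begin{equation}\label{extra}
H_S(u)G_j(u)=O(\Sigma(u)),\qquad j\in R_1.
\end{equation}
For the first claim we may take $v=u$, since $\Sigma$ is regularly varying. With $g(t):=-H_S'(t)\sim\kappa H_S(t)/t$,
\begin{equation}\label{int}
\E H_S(\sigma\vee Mv)=\int_{Mv}^\infty\pr(\sigma<t)\,g(t)\,dt.
\end{equation}
By Lemma \ref{pass}(i) and dominated convergence, the part over $t>T/M$ is asymptotic to
\[
H_S(T)\int_{1/M}^\infty\pr(a\xi^\gamma>1)\,\kappa a^{-\kappa-1}\,da=H_S(T)\,\E[(\xi^\gamma\wedge M)^\kappa].
\]
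On $[Mu,T/M]$ we use Lemma \ref{pass}(ii), in which $\delta$ may tend to zero as $M\to\infty$. The term $(t/T)^{\kappa+1}$ contributes $(\kappa/M+o(1))H_S(T)=o_M(\Sigma)$. It remains to evaluate
\[
J:=\bar F^S(u)\int_{Mu}^{T/M}t\,g(t)\,dt.
\]
For large $u$ there are three cases.
\begin{itemize}
\item If $\kappa<1$, then $J\le CM^{\kappa-1}\,T\bar F^S(u)H_S(T)=o_M(\Sigma)$ by (F3).
\item If $\kappa>1$, then $J\le CM^{1-\kappa}\,u\bar F^S(u)H_S(u)=o_M(\Sigma)$ by \eqref{extra}.
\item If $\kappa=1$, then $J\sim\Psi_S(u)$.
\end{itemize}
This proves the first claim.

For the second, write $\cB=\cB^+\cup\cB^-$, where
\[
\cB^\pm:=\{\pm X_j(-s,0)>\eta(u+s)\text{ for some }j\in R_1,\ s\ge0\}.
\]
Since $\cB^+=\bigcup_{j\in R_1}\cE_{\{j\}}(\eta,u)$, its contribution is at most $H_S(Mu)\pr(\cB^+)\le CM^{-\kappa}\Sigma(u)$ for large $u$, by \eqref{extra}.

By \eqref{hat}, the event $\{\sigma<t\}$ is increasing in the increments of the $X_j$, whereas $\cB^-$ is decreasing in them. By left continuity, each is the increasing limit of its versions on finite dyadic grids. For finitely many independent variables, an increasing and a decreasing event are negatively correlated, by Harris' inequality \cite{Har}. Thus $\pr(\sigma<t,\cB^-)\le\pr(\sigma<t)\pr(\cB^-)$. Integrating as in \eqref{int} bounds the contribution of $\cB^-$ by $\pr(\cB^-)\,\E H_S(\sigma\vee Mv)$. This is $o_M(\Sigma)$, because $\pr(\cB^-)\to0$ by the strong law.
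\end{proof}

\subsection{Proof of Theorem \ref{main}}
The assertions on $K_S$ are in Lemmas \ref{fluid} and \ref{window}, and $m_S>0$ since $Y^S$ is centered and nondegenerate. Write $p(u):=\pr(Q_1>u)$ and
\[
\Phi_{\eps,M}(u):=\sum_{S\in\cM}K_S(\eps)H_S(u)+\sum_{S\in\cC}K_S\Phi_S^M(u).
\]
Fix $\delta\in(0,1)$. Take $\eta\le\min\{\eps_0,\delta/N\}$ so small that Lemma \ref{window} applies to every critical set.

\smallskip
{\it Upper bound}: Let $\eps_M:=\min\{\eps_0,1/(N(1+M))\}$. By Lemmas \ref{path}(iii) and \ref{fluid},
\[
\pr(Q_1>u,\ A\le Mu)\le\sum_{S\in\cM}\big(K_S(\eps_M)+o(1)\big)H_S(u).
\]
If $A>Mu$, then $\cE_S(\eps_0,A)$ occurs for some $S\in\cM\cup\cC$, by Lemma \ref{path}(ii). A set $S\in\cM$ contributes at most $\pr(\cE_S(\eps_0,Mu))=o_M(\Sigma)$.

Let $S\in\cC$, and put $t:=\hat\tau_u\vee Mu$. This time depends only on $(X_j)_{j\in R_1}$. By \eqref{up}, $Q_1>u$ implies $\hat\tau_u\le A$. Hence
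\[
\{Q_1>u,\ A>Mu\}\cap\cE_S(\eps_0,A)\subseteq\{A\ge t\}\cap\cE_S(\eps_0,t).
\]
Outside $\cB$ we have $\|X^{(t)}\|_*\le\|X^{(u)}\|_*\le\eta$. There Lemma \ref{window} bounds the $\pr_*$-probability of the event on the right by $(1+\delta)K_SH_S(t)$. On $\cB$ we use $\pr_*(\cE_S(\eps_0,t))\le CH_S(t)$, which holds because $S$ and $R_1$ are disjoint. Taking expectations and applying Lemma \ref{avg}, we find
\begin{equation}\label{upper}
p(u)\le(1+\delta)\,\Phi_{\eps_M,M}(u)+o_M(\Sigma).
\end{equation}

\smallskip
{\it Lower bound}: Let $S\in\cC$. If all classes in $O$ are backlogged on $(-s,0]$, then G1--G2 give $B_1(-s,0)\le\beta(cs-B_R(-s,0))$. Also $B_R(-s,0)\ge Z_R(-s,0)-Q_R(0)$. By \eqref{id} and Lemma \ref{path}(i),
\begin{equation}\label{low}
Q_1\ge Z_1(-s,0)-B_1(-s,0)\ge X^S(-s,0)-W_R^{\eps_0}(0).
\end{equation}
Put $v:=(1+\delta)u$ and $t:=\tau_v\vee Mv$. The time $\tau_v$ is finite a.s., since $U$ is centered and nondegenerate. On $\mathcal O_t$ we may use \eqref{low} at the epoch $(-\tau_v)-$, where the increment of $X^S$ is at least $v$. Outside $\cB$ we have $W_R^{\eps_0}(0)\le(N-1)\eta u<\delta u$. So $\mathcal O_t\setminus\cB\subseteq\{Q_1>u\}$. Lemmas \ref{window} and \ref{avg} now give
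\[
\pr\big(Q_1>u,\ \cE_S(\eps_0,Mu)\big)\ge(1-\delta)K_S\,\E[H_S(t);\cB^c]=(1-\delta)K_S\Phi_S^M(v)+o_M(\Sigma).
\]
By regular variation, $\Phi_S^M(v)\ge(1+\delta)^{-C_0}\Phi_S^M(u)$ for large $u$, with $C_0$ independent of $\delta$ and $M$.

Fix $\eps\le\eps_0$. Consider the events $\cE_S(\eps,u)$ for $S\in\cM$ and $\cE_S(\eps_0,Mu)$ for $S\in\cC$. For distinct $S,S'\in\cM$, their intersection has probability $O(H_{S\cup S'}(u))=o(\Sigma(u))$. For $S\in\cC$ and $S'\ne S$, it has probability at most $CM^{-\kappa_S}H_{S\cup S'}(u)$ for large $u$. This is $o_M(\Sigma)$, because $S\cup S'$ contains a member of $\cM$. Bonferroni's inequality and Lemma \ref{fluid} yield
\begin{equation}\label{lower}
p(u)\ge(1-\delta)(1+\delta)^{-C_0}\,\Phi_{\eps,M}(u)+o_M(\Sigma).
\end{equation}

\smallskip
{\it Matching the bounds}: The coefficients of $\Phi_{\eps,M}$ increase as $\eps\downarrow0$ and $M\uparrow\infty$, and they are all positive for small $\eps$. So \eqref{lower} gives $\Sigma=O(p)$. Using this in \eqref{lower}, together with monotonicity in $M$, and letting $\delta\downarrow0$, we obtain
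\[
\limsup_{u\to\infty}\Phi_{\eps,M}(u)/p(u)\le1\qquad\text{for all }\eps\le\eps_0,\ M\ge1.
\]
Let $\Phi$ be the right side of \eqref{formula}. It follows that $\limsup\Phi/p\le1$. It also follows that $H_S(u)=o(p(u))$ if $K_S=\infty$, and that $H_S(T_S(u))=o(p(u))$ if $m_S=\infty$.

Consequently $\Phi_{\eps_M,M}\le\Phi+o(p)$ for each $M$. Insert this in \eqref{upper}, use $\Sigma=O(p)$, and let $M\to\infty$ and $\delta\downarrow0$. This gives $\liminf\Phi/p\ge1$, and \eqref{formula} is proved.

Finally, $\Phi$ is regularly varying and of the same order as $\Sigma$, so the two have the same index. By (F3), the index of a nonzero $\Psi_S$ is at most $-\gamma_S=-\gamma_S\kappa_S$. The index of $\Sigma$ is therefore the one stated. \qed

\subsection{Proof of Theorem \ref{two}}
If $d_2\le0$, then $\cL=\emptyset$ and $r\le\mu<c$. If $d_2>0$, then $\Delta=c-\mu$ and $d_2-\Delta=r-c$. So $\{2\}$ is supercritical exactly in case 2), and critical exactly in case 3). In \eqref{K1} we have $\phi_1\theta=\max\{\phi_1c,c-\mu_2\}$. This proves 1), and gives the first term in 2) and 3).

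In case 2), consider a jump of size $x$ in class 2 at time $-t$. By (L), queue 1 grows at rate $w:=\mu_1-\phi_1c$ until queue 2 is empty, and then drains at rate $c-\mu$. Thus $q_1^\omega(0)=\min\{wt,(x-(c-\mu)t)^+\}$, and
\[
K_{\{2\}}=\int_{1/w}^\infty\frac{(\alpha_2-1)\,dt}{(1+(c-\mu)t)^{\alpha_2}}=\frac1{c-\mu}\Big(\frac{w}{\phi_2c-\mu_2}\Big)^{\alpha_2-1}.
\]

In case 3), $d_2=c-\mu>0$ and $R=\emptyset$, so A3 holds. Lemma \ref{window} gives $K_{\{2\}}=(c-\mu)^{-\alpha_2}$. The third sum in \eqref{formula}, if present, has index $-\alpha_1$ and is therefore $o(G_1(u))$. \qed

\end{document}
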